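# NEAR-OPTIMAL CONTROLS: A SHORT PROOF OF THE RELATION BETWEEN THE VALUE FUNCTION AND THE ADJOINT FUNCTION

Claude

*Autonomous unpublished manuscript*

Zhou (1996) showed that the Hamiltonian and the adjoint function of an $\varepsilon$-optimal control form an $O(\sqrt\varepsilon)$-supergradient of the value function at points within $\sqrt\varepsilon$ of the trajectory. We give a short proof under his assumptions: a finite horizon, no state constraints, and continuous data which, together with their state derivatives, are Lipschitz in state and control. The proof rests on one observation: the gap between the value function and an explicit quadratic majorant is nonincreasing in time. Neither Ekeland's principle nor the variational equation is needed. The result holds at every time and for every $\varepsilon>0$. Its constant depends on the bound for the data, on the horizon, and linearly on the size of the initial state. The last two dependences cannot be removed.

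*Key words.* Near-optimal control, value function, adjoint function, Hamiltonian, $\varepsilon$-superdifferential, monotone function.

## 1. Introduction.

Along an optimal trajectory, the Hamiltonian and the adjoint function act as generalized time and state derivatives of the value function; see Barron and Jensen (1986), Clarke and Vinter (1987), Zhou (1990) and Cannarsa and Frankowska (1991). What is left of this when the control misses the optimal cost by $\varepsilon$? The answer is the central result of Zhou (1996), his Theorem 4.2, with its spatial companion, Theorem 4.1. The relation survives with an error of order $\sqrt\varepsilon$, provided that the base point may move by $\sqrt\varepsilon$.

The only earlier proof known to us is Zhou's. It establishes a principle of $\varepsilon$-optimality, expands the state and the cost with integral remainders, applies the adjoint equality and the variational principle of Ekeland (1974), and then estimates increments of the remainders. This is done once in the state variable and again in time and state. The last step differentiates integrals involving the measurable control at the time supplied by Ekeland's principle, although that time need not be a Lebesgue point.

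Here we place a paraboloid above the value function and let $m(t)$ be the vertical gap between the two at time $t$. One differentiation shows that $m$ is nonincreasing with values in $[0,\varepsilon]$. The spatial relation is read off at a point where the gap is attained. The relation in time and state follows at any regular time where $|\dot m|=O(\sqrt\varepsilon)$, and monotonicity supplies a set of such times of positive measure. This also settles the question of Lebesgue points.

Several ingredients are borrowed. Bounding the value function by running a fixed control from a displaced state is standard, and is used by Zhou (1990, 1996). For exactly optimal trajectories, Cannarsa, Frankowska and Scarinci (2015, §3) obtain a quadratic upper bound without a variational equation, by differentiating the product of the adjoint function and the displacement. Our (4.2) is a computation of that kind. Quadratic penalties with an exponential weight in time belong to the extremal shift technique of differential games (Krasovskii and Subbotin 1988, Subbotin 1995). Quadratic perturbation as an alternative to Ekeland's principle is familiar from Borwein and Preiss (1987). What we add is the use of the monotone gap to choose the time.

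In §2 we state the problem and the assumptions. In §3 we give a direct derivation of Zhou's dynamic programming inequalities, which serve only for an application. The main proof is in §4 and is independent of §3. Some comments follow in §5. The three theorems carry the same numbers as in Zhou (1996).

## 2. Preliminaries.

Let $T>0$ and let $\Gamma$ be a nonempty compact subset of a Euclidean space. For $(s,y)\in[0,T]\times R^d$, problem $C_{sy}$ consists in minimizing

$$J(s,y;u(\cdot))=\int_s^T L(t,x(t),u(t))\,dt+h(x(T))$$

over measurable controls $u:[s,T]\to\Gamma$, where

$$\dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(s)=y.$$

The infimum is $V(s,y)$. A pair $(x^\varepsilon(\cdot),u^\varepsilon(\cdot))$ is *$\varepsilon$-optimal* if its cost is at most $V(s,y)+\varepsilon$. The Hamiltonian is

$$H(t,x,u,q)=-q\cdot f(t,x,u)-L(t,x,u).$$

*Notation.* As in Zhou (1996), $|x|=\sum_i|x_i|$. Matrices carry the induced operator norm, and $\|q\|=\max_i|q_i|$ is the dual norm.

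*Assumptions.* We keep Zhou's hypotheses, in which $C>0$ is a fixed constant.

(A1) Each of $\rho=f,L$ is measurable, is continuously differentiable in $x$, and satisfies $|\rho(t,x,u)|\le C(1+|x|)$ and
$$|\rho(t,x,u)-\rho(t,x',u')|+|\rho_x(t,x,u)-\rho_x(t,x',u')|\le C(|x-x'|+|u-u'|).$$

(A2) $h$ is continuously differentiable, $|h(x)|\le C(1+|x|)$, and
$$|h(x)-h(x')|+|h_x(x)-h_x(x')|\le C|x-x'|.$$

(A3) $f$ and $L$ are jointly continuous.

DEFINITION 2.1. For $\delta\ge0$, we write $(p,q)\in D^+_{\delta,t,x}V(\gamma,z)$ if

$$V(\tau,x)-V(\gamma,z)\le p(\tau-\gamma)+q\cdot(x-z)+\delta\sigma+o(\sigma)$$

as $\sigma=|\tau-\gamma|+|x-z|\to0$ with $(\tau,x)\in[0,T]\times R^d$. Holding $\tau=\gamma$ defines $q\in D^+_{\delta,x}V(\gamma,z)$. Reversing the inequality and replacing $\delta$ by $-\delta$ defines $D^-_{\delta,t,x}V(\gamma,z)$.

Given an $\varepsilon$-optimal pair for $C_{sy}$, its *adjoint function* $\psi$ solves

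$$\dot\psi(t)=H_x(t,x^\varepsilon(t),u^\varepsilon(t),\psi(t))\ \text{ a.e.},\qquad \psi(T)=h_x(x^\varepsilon(T)). \tag{2.1}$$

We abbreviate

$$H^\varepsilon(t)=H(t,x^\varepsilon(t),u^\varepsilon(t),\psi(t)),\qquad c(t)=\int_t^T L(r,x^\varepsilon(r),u^\varepsilon(r))\,dr+h(x^\varepsilon(T)).$$

Gronwall's inequality provides two constants,

$$B=C(1+C)e^{CT},\qquad M=1+C(1+|y|)e^{CT}.$$

First, $\|\dot\psi\|\le C(1+\|\psi\|)\le B$. Hence $\psi$ is $B$-Lipschitz in time, and $H(t,\cdot,u,\psi(t))$ and its gradient are $B$-Lipschitz in the state, with $\psi$ and gradients measured in $\|\cdot\|$.

Second, $|f|$, $|L|$ and $|h|$ are at most $M-1$ along every trajectory from $(s,y)$. In particular, every control is $\varepsilon_0$-optimal for $C_{sy}$, where $\varepsilon_0=2(T+1)M$.

## 3. Dynamic programming.

Zhou deduces the next result from the viscosity property of $V$ by means of two approximation lemmas. It is quicker to carry $\varepsilon$ through the usual derivation of the Hamilton-Jacobi equation.

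THEOREM 3.1. *Assume* (A1)–(A3). *Let $(t,x)\in(0,T)\times R^d$, $\varepsilon>0$ and $N=1+C+C|x|$. Then $-p+\max_{u\in\Gamma}H(t,x,u,q)$ is at most $N\varepsilon$ if $(p,q)\in D^+_{\varepsilon,t,x}V(t,x)$, and at least $-N\varepsilon$ if $(p,q)\in D^-_{\varepsilon,t,x}V(t,x)$.*

PROOF. Let $X$ start from $(t,x)$ under a control $u(\cdot)$. As $k\downarrow0$, we have $k+|X(t+k)-x|\le Nk+o(k)$. In the first case, therefore,

$$V(t+k,X(t+k))-V(t,x)+\int_t^{t+k}L(r,X(r),u(r))\,dr\le\int_t^{t+k}[p-H(t,x,u(r),q)]\,dr+N\varepsilon k+o(k).$$

The remainder is uniform in $u(\cdot)$, since $f$ and $L$ are uniformly continuous on compact sets. Take the infimum over $u(\cdot)$. The left side becomes $0$ by Bellman's principle, and the integral on the right becomes $k[p-\max_uH(t,x,u,q)]$. Divide by $k$ and let $k\downarrow0$. In the second case the displayed inequality is reversed, with $-N\varepsilon k$ in place of $N\varepsilon k$, and we conclude in the same way. □

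## 4. Value function and adjoint function.

Fix $\varepsilon>0$ and an $\varepsilon$-optimal pair for $C_{sy}$. Put $\kappa=2C+1$. For $\lambda\ge B$ and $(t,x)\in[s,T]\times R^d$, define

$$G_\lambda(t,x)=c(t)+\psi(t)\cdot(x-x^\varepsilon(t))+\lambda e^{\kappa(T-t)}|x-x^\varepsilon(t)|^2-V(t,x). \tag{4.1}$$

We shall work with

$$G=G_{B+4},\qquad m(t)=\inf_{x\in R^d}G(t,x),\qquad a(t)=(B+4)e^{\kappa(T-t)},\qquad A=a(0).$$

LEMMA 4.1. *The function $m$ is nonincreasing on $[s,T]$, and $0\le m\le\varepsilon$. For each $t$, the infimum is attained at a point $z(t)$ with $|z(t)-x^\varepsilon(t)|\le\sqrt\varepsilon/2$.*

PROOF. Let $X$ start from any $(t,x)$ under the control $u^\varepsilon$, and put $\xi=X-x^\varepsilon$. Suppress the arguments $r,u^\varepsilon(r),\psi(r)$. By (2.1) and Taylor's formula, for a.e. $r\in[t,T]$,

$$\frac{d}{dr}(c+\psi\cdot\xi)+L(X)=H(x^\varepsilon)+H_x(x^\varepsilon)\cdot\xi-H(X)\le B|\xi|^2. \tag{4.2}$$

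Since $|\dot\xi|\le C|\xi|$, we also have

$$\frac{d}{dr}\big(\lambda e^{\kappa(T-r)}|\xi|^2\big)\le(2C-\kappa)\lambda e^{\kappa(T-r)}|\xi|^2\le-B|\xi|^2.$$

Add these inequalities and integrate over $[t,t']$, where $t\le t'\le T$. Following $u^\varepsilon$ until time $t'$ and an arbitrary control afterwards shows that $V(t,x)\le\int_t^{t'}L(X)\,dr+V(t',X(t'))$. Together these give

$$G_\lambda(t',X(t'))\le G_\lambda(t,x). \tag{4.3}$$

Thus $m$ is nonincreasing, and $m(s)\le G(s,y)=c(s)-V(s,y)\le\varepsilon$.

Taylor's formula for $h$ gives $G_B(T,\cdot)\ge0$, so $G_B\ge0$ everywhere by (4.3). Consequently

$$G(t,x)\ge4|x-x^\varepsilon(t)|^2.$$

The function $V(t,\cdot)$ is an infimum of continuous functions, so $G(t,\cdot)$ is lower semicontinuous. Being coercive, it has a minimizer $z(t)$, and $4|z(t)-x^\varepsilon(t)|^2\le m(t)\le\varepsilon$. □

THEOREM 4.1. *Assume* (A1)–(A2), *and let $(x^\varepsilon(\cdot),u^\varepsilon(\cdot))$ be $\varepsilon$-optimal for $C_{sy}$. For every $t\in[s,T]$ there is $z\in R^d$ such that*

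$$|z-x^\varepsilon(t)|\le\sqrt\varepsilon\quad\text{and}\quad\psi(t)\in D^+_{A\sqrt\varepsilon,x}V(t,z).$$

*The constant $A$ depends only on $C$ and $T$.*

PROOF. Take $z=z(t)$. Since $2|z-x^\varepsilon(t)|\le\sqrt\varepsilon$, the inequality $G(t,x)\ge G(t,z)$ yields

$$V(t,x)-V(t,z)\le\psi(t)\cdot(x-z)+A\sqrt\varepsilon\,|x-z|+A|x-z|^2.\qquad\square$$

We come to the main theorem.

THEOREM 4.2. *Assume* (A1)–(A3). *There is a constant $C_1$, depending only on $C$ and $T$, with the following property. If $\varepsilon>0$ and $(x^\varepsilon(\cdot),u^\varepsilon(\cdot))$ is $\varepsilon$-optimal for $C_{sy}$, then for every $t\in[s,T]$ there is $(\gamma,z)\in[s,T]\times R^d$ such that*

$$|\gamma-t|+|z-x^\varepsilon(t)|\le\sqrt\varepsilon\quad\text{and}\quad(H^\varepsilon(\gamma),\psi(\gamma))\in D^+_{\delta,t,x}V(\gamma,z), \tag{4.4}$$

*where $\delta=C_1(1+|y|)\sqrt\varepsilon$.*

PROOF. Replacing $\varepsilon$ by $\min\{\varepsilon,\varepsilon_0\}$ preserves the hypothesis and strengthens the conclusion. So assume $\varepsilon\le\varepsilon_0$, which gives $\sqrt\varepsilon/2\le(T+1)M$. Put $K=\kappa A(T+4)$ and $\ell=\sqrt\varepsilon/(2M)$. We prove (4.4) with $\delta=(K+2)M\sqrt\varepsilon$, so that $C_1=(K+2)(1+Ce^{CT})$ will do.

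*Step 1: an inclusion at almost every time.* Call $\gamma\in(s,T)$ *regular* if $\dot m(\gamma)$ exists and the equations $\dot x^\varepsilon=f$ and $\dot c=-L$ hold at $\gamma$ along the given pair. Since $m$ is monotone, almost every $\gamma$ is regular. Fix such a $\gamma$ and let $z=z(\gamma)$. For $(\tau,x)$ near $(\gamma,z)$, write

$$\xi=x-x^\varepsilon(\tau),\qquad\zeta=z-x^\varepsilon(\gamma),\qquad\sigma=|\tau-\gamma|+|x-z|.$$

Then $|\xi-\zeta|\le M\sigma$ and $|\zeta|\le\sqrt\varepsilon/2$. From $G(\tau,x)\ge m(\tau)$ and $G(\gamma,z)=m(\gamma)$ we get

$$\begin{aligned}
V(\tau,x)-V(\gamma,z)\le{}&\big[(c-m)(\tau)-(c-m)(\gamma)+\psi(\gamma)\cdot(\xi-\zeta)\big]\\
&+\big[(\psi(\tau)-\psi(\gamma))\cdot\xi+a(\tau)|\xi|^2-a(\gamma)|\zeta|^2\big].
\end{aligned}$$

By regularity, the first bracket equals

$$(H^\varepsilon(\gamma)-\dot m(\gamma))(\tau-\gamma)+\psi(\gamma)\cdot(x-z)+o(\sigma).$$

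Since $\psi$ is $B$-Lipschitz and $a$ is $\kappa A$-Lipschitz, the second is at most

$$(B+\kappa A|\zeta|+2AM)\,|\zeta|\,\sigma+O(\sigma^2)\le KM\sqrt\varepsilon\,\sigma+O(\sigma^2).$$

Hence, at every regular $\gamma$,

$$(H^\varepsilon(\gamma)-\dot m(\gamma),\psi(\gamma))\in D^+_{KM\sqrt\varepsilon,t,x}V(\gamma,z(\gamma)). \tag{4.5}$$

*Step 2: the choice of time.* Suppose $T-s\ge\ell$, and choose an interval $I\subset[s,T]$ of length $\ell$ containing $t$. As $m$ is monotone with values in $[0,\varepsilon]$, Lebesgue's theorem gives $\int_I|\dot m|\le\varepsilon$. Therefore

$$|\dot m(\gamma)|\le\varepsilon/\ell=2M\sqrt\varepsilon$$

for a set of regular $\gamma\in I$ of positive measure. For any of them, (4.5) gives the inclusion in (4.4) with $z=z(\gamma)$. Moreover,

$$|\gamma-t|+|z-x^\varepsilon(t)|\le M|\gamma-t|+|z-x^\varepsilon(\gamma)|\le M\ell+\sqrt\varepsilon/2=\sqrt\varepsilon.$$

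*Step 3: a very short horizon.* If $T-s<\ell$, take $(\gamma,z)=(T,x^\varepsilon(T))$, which lies within $M\ell$ of $(t,x^\varepsilon(t))$. Using the constant control $v=u^\varepsilon(T)$ from $(\tau,x)$, we obtain by (A3)

$$\begin{aligned}
V(\tau,x)&\le(T-\tau)L(T,z,v)+h\big(x+(T-\tau)f(T,z,v)\big)+o(\sigma)\\
&=V(T,z)+H^\varepsilon(T)(\tau-T)+\psi(T)\cdot(x-z)+o(\sigma).
\end{aligned}$$

So (4.4) holds even with $\delta=0$. □

REMARK 4.1. In Step 2 the time $\gamma$ is interior and can be chosen outside any prescribed null set. The same can be arranged when $0<T-s<\ell$, by taking $I=[s,T]$ in Step 2. This gives (4.4) with

$$\delta=\Big(KM+\frac{\sqrt{\varepsilon_0}}{T-s}\Big)\sqrt\varepsilon .$$

Thus, if the constant may depend on the initial time $s<T$, both Step 3 and (A3) can be dropped.

REMARK 4.2. Zhou states Theorem 4.2 for almost every $t$. He holds $T$ and $(s,y)$ fixed and describes the constant as depending only on $C$. Dependence on $T$ and $y$ enters his proof through the bounds for $\psi$ and $f$. The following example shows that it is necessary, and that linear growth in $|y|$ is the best possible.

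EXAMPLE 4.1. Let $d=1$, $s=0$, $y\ge0$, $T\ge1$, $\Gamma=[0,2\pi]$, and

$$f=x,\qquad L=1-\cos(x-u),\qquad h=0.$$

The assumptions hold with $C=2$, and $V\equiv0$. For $0<\theta<\pi/2$, the control $u^\varepsilon(t)=ye^t-\theta \pmod{2\pi}$ has cost $\varepsilon=T(1-\cos\theta)$. We find

$$\psi(t)=(e^{T-t}-1)\sin\theta,\qquad -H^\varepsilon(t)\ge y\psi(t),\qquad\sin\theta\ge\sqrt{\varepsilon/T}.$$

Let $t\le1/4$ and $\varepsilon\le1/16$. If (4.4) holds for some $\delta$, then $\gamma\le1/2$. Since $V\equiv0$, it follows that

$$\delta\ge\max\{\psi(\gamma),-H^\varepsilon(\gamma)\}\ge\max\{1,y\}\,\frac{e^{T-1/2}-1}{\sqrt T}\,\sqrt\varepsilon .$$

Because (4.5) holds at almost every time, it can be integrated. This gives an integral near-maximum condition of the kind established in Zhou (1995).

COROLLARY 4.1. *Under* (A1)–(A3), *every $\varepsilon$-optimal pair for $C_{sy}$ satisfies*

$$\int_s^T\Big[\max_{u\in\Gamma}H(t,x^\varepsilon(t),u,\psi(t))-H^\varepsilon(t)\Big]dt\le\varepsilon+C_2\sqrt\varepsilon,$$

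*where $C_2$ depends only on $C$, $T$ and $|y|$.*

PROOF. Again assume $\varepsilon\le\varepsilon_0$, so that $|z(t)|$ is bounded in terms of $C$, $T$ and $|y|$. Apply Theorem 3.1 to (4.5), and use that $H$ is $B$-Lipschitz in the state. For a.e. $t$, the integrand is then at most

$$|\dot m(t)|+(1+C+C|z(t)|)KM\sqrt\varepsilon+B\sqrt\varepsilon/2.$$

Finally, $\int_s^T|\dot m|\le\varepsilon$. □

## 5. Concluding remarks.

In the proof of Theorem 4.2, near-optimality enters only through the inequality $G(s,y)\le\varepsilon$. The monotone function $m$ carries this bound to later times, and its derivative is the correction to the Hamiltonian in (4.5). The proof uses neither the Hamilton-Jacobi equation nor the Lipschitz dependence of the data on the control.

The argument does require that $u^\varepsilon$ remain admissible from displaced states, and that the state derivatives of the data be Lipschitz. Problems with state or endpoint constraints are not covered.
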